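# Sharp rates and loss of last-iterate guarantees for a two-step inertial method for the split common null point problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case order of the residual for the two-step inertial self-adaptive method of Okeke, Adamu, Promkam and Sunthrayuth. We treat the case without fixed point constraints, with constant parameters satisfying their convergence conditions, and with bounded operator norms and initial distance. The best of the first $N$ iterates has sharp order $N^{-1/4}$, and so does the last iterate on split feasibility problems. For general maximal monotone operators, the last iterate has sharp order $N^{-1/8}$ with one output set. With two or more output sets it has no dimension-free rate: the residual at step $N$ can exceed a fixed constant in dimension $O(\log\log N)$. In infinite dimensions, a single orbit can violate any prescribed rate infinitely often.

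**Keywords:** split common null point problem; multiple output sets; self-adaptive step size; two-step inertia; last iterate; lower bound

**Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C60

## 1. Introduction

In what follows, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces. For $i=1,\dots,t$, the map $\mathcal T_i:\mathcal H_1\to\mathcal H_2$ is bounded and linear, and $\mathcal B_i$ is a maximal monotone operator on $\mathcal H_2$ with resolvent $J_i=(I+\mathcal B_i)^{-1}$. The split common null point problem with multiple output sets is

$$\text{find } x^*\in\mathcal H_1 \text{ such that } 0\in\mathcal B_i(\mathcal T_ix^*),\quad i=1,\dots,t. \tag{1.1}$$

If every $\mathcal B_i$ is the normal cone of a closed convex set, we call (1.1) a *split feasibility problem*. We write

$$f_i(x)=(I-J_i)\mathcal T_ix,\qquad g_i(x)=\mathcal T_i^*f_i(x),\qquad \operatorname{res}(x)=\max_i\|f_i(x)\|.$$

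The residual $\operatorname{res}$ vanishes exactly at the solutions.

Split problems go back to Censor and Elfving [5], and the null point version to Byrne et al. [3]. In 2021, Reich and Tuyen [14] solved the version with multiple output sets by giving each output its own step size

$$\tau_{i,n}=\sigma_{i,n}\frac{\|f_i(y_n)\|^2}{\|g_i(y_n)\|^2+\varepsilon_{i,n}}, \tag{1.2}$$

where $y_n$ is the current point. This is a regularized form of the step of López et al. [11], and it requires no operator norms.

In 2023, Okeke, Adamu, Promkam and Sunthrayuth [12] combined (1.2) with two-step inertia and with fixed point constraints given by quasi-nonexpansive maps $U_j$. One motivation was the observation of Poon and Liang [13] that a second inertial term can help where a single term fails. They proved weak convergence and gave no rate.

Rates are known for a single operator and a constant step. The last iterate of the proximal point method has residual $O(N^{-1/2})$ [2], and Gu and Yang [8] found the exact constant. Iyiola and Shehu [10] obtained this order for the best iterate of the two-step inertial version. Golowich et al. [7] proved it for the last iterate of the optimistic gradient method in smooth monotone games.

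For other methods the last iterate can be worse. Zamani and Glineur [16] showed that the subgradient method with Polyak's step has last-iterate order $N^{-1/4}$ in function value. Cai et al. [4] showed that optimistic multiplicative weights has no uniform last-iterate rate. We know of no corresponding sharp results for (1.1) with the steps (1.2).

**Our Contributions.** We determine which rates can be added to the convergence theorem of [12]. We take $U_j=I$ and constant parameters satisfying the conditions of [12]. Over problems with $\|\mathcal T_i\|\le1$ and starting points within distance one of a solution, the worst-case residual has exactly the following order (Theorem 3.10).

| Problem class | Best iterate | Last iterate |
|---|---|---|
| Split feasibility, any $t$ | $N^{-1/4}$ | $N^{-1/4}$ |
| Maximal monotone, $t=1$ | $N^{-1/4}$ | $N^{-1/8}$ |
| Maximal monotone, $t\ge2$ | $N^{-1/4}$ | $1$ |

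The last entry comes from our main construction (Theorem 3.9). Its finite-dimensional form also covers variable step parameters, including $\varepsilon_{i,n}\to0$, provided that the $\varepsilon_{i,n}$ are bounded and comparable across outputs.

In this construction two operators take turns rotating the iterate into coordinates where the residual is larger. Chains of rotations appear in the counterexamples to strong convergence of Genel and Lindenstrauss [6] and Hundal [9]. Timed transfers from slow to fast scales appear in Tao's work [15]. Here the rule (1.2) supplies the timing.

## 2. Preliminaries

**Definition 2.1.** A map $R$ from a subset of a Hilbert space into that space is *firmly nonexpansive* if $\|Ru-Ru'\|^2\le\langle Ru-Ru',u-u'\rangle$ for all $u,u'$ in its domain.

**Lemma 2.2** (Kirszbraun–Valentine and Minty; see [1]). *Every firmly nonexpansive map extends to a firmly nonexpansive map on the whole space. An everywhere defined map $R$ is firmly nonexpansive if and only if $I-R$ is the resolvent of a maximal monotone operator.*

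We always translate a solution of (1.1) to the origin and assume $\|\mathcal T_i\|\le1$. Then

$$f_i(0)=0,\qquad \|f_i(x)-f_i(x')\|^2\le\langle g_i(x)-g_i(x'),x-x'\rangle, \tag{2.1}$$

$$\|g_i(x)-g_i(x')\|\le\|f_i(x)-f_i(x')\|\le\|x-x'\|. \tag{2.2}$$

**Lemma 2.3.** *Let $E,E'$ be Hilbert spaces, and let the maps $f_i=(g_i,H_i):E\to E\oplus E'$ satisfy (2.1). Then they arise from a problem (1.1) with $\mathcal H_1=E$, $\mathcal H_2=E\oplus E'$ and $\mathcal T_ix=(x,0)$.*

*Proof.* The map $(x,0)\mapsto f_i(x)$ is firmly nonexpansive on $E\oplus\{0\}$. Apply Lemma 2.2. □

We write $\Delta u_n=u_{n+1}-u_n$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $t$ and the parameters of the algorithm. The notation $X\asymp Y$ means $cY\le X\le CY$.

## 3. Main result

**Assumptions 3.1.**

*(a) $0<\rho<1$, $0\le\theta<\frac12$, $\delta\le0$, $(1-\rho)(1-\theta+\delta)>2\rho\theta$, and*

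$$(2\rho-1)(\theta^2+\delta^2)+(2-\rho)(\theta-\delta)+\rho-2\delta\theta-1<0.$$

*(b) The weights $\omega_{i,n}$ have a positive lower bound and $\sum_i\omega_{i,n}=1$. The numbers $\sigma_{i,n}$ lie in a compact subset of $(0,2)$. The numbers $\varepsilon_{i,n}>0$ and the ratios $\varepsilon_{i,n}/\varepsilon_{i',n}$ are bounded above.*

*(c) $\omega_{i,n}$, $\sigma_{i,n}$ and $\varepsilon_{i,n}$ do not depend on $n$.*

Condition (a) follows from [12, Assumptions 3.1]. We assume (a) and (b) throughout, and (c) where stated. The following is [12, Algorithm 3.2] with $U_j=I$ and with fixed resolvent parameters absorbed into the $\mathcal B_i$.

**Algorithm 3.2.**

***Step 1.*** *Take $x_{-2},x_{-1},x_0\in\mathcal H_1$.*

***Step 2.*** *For $n=0,1,\dots$, with $\tau_{i,n}$ given by (1.2), put*

$$y_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\qquad x_{n+1}=y_n-\rho\sum_{i=1}^t\omega_{i,n}\tau_{i,n}g_i(y_n).$$

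A run is *normalized* if $\|\mathcal T_i\|\le1$ and the three starting points lie within distance one of the solution $0$. Put

$$\mu=1-\theta-\delta,\qquad z_n=\frac{x_n-\theta x_{n-1}-\delta x_{n-2}}{\mu},\qquad \lambda_{i,n}=\frac{\rho\,\omega_{i,n}\tau_{i,n}}{\mu},\qquad v_n=y_n-x_{n+1}.$$

Then

$$\Delta z_n=-v_n/\mu=-\sum_i\lambda_{i,n}g_i(y_n). \tag{3.1}$$

The first lemma is the energy estimate of [12], with one more term retained.

**Lemma 3.3.** *Let $x_{n+1}=(1-\rho)y_n+\rho w_n$, where $y_n$ is as above and $w_n$ is arbitrary. Put $d_n=\|x_n-x_{n-1}\|^2$. There are numbers $\Gamma_n$ such that*

$$c\|x_n\|^2\le\Gamma_n\le C(\|y_n\|^2+d_n+d_{n-1}),\qquad \Gamma_n-\Gamma_{n+1}\ge c\,d_{n-1}+\rho(\|y_n\|^2-\|w_n\|^2). \tag{3.2}$$

*In particular, if $\|w_k\|\le\|y_k\|$ for $k<n$, then*

$$\|x_n\|+\|y_n\|+\|z_n\|\le C\max\{\|x_{-2}\|,\|x_{-1}\|,\|x_0\|\}. \tag{3.3}$$

*Every run of Algorithm 3.2 satisfies (3.3), and every normalized run satisfies $\sum_n\operatorname{res}(y_n)^4\le C$.*

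*Proof.* Put $\chi=(1-\rho)/\rho$ and

$$q_1=\chi(1-2\theta+\theta^2+\delta+\delta\theta)-(1+\theta)(\theta-\delta),\qquad q_2=q_1+\delta(\theta-\delta)+\chi\delta(1+\theta+\delta).$$

The last inequality in (a) says that $q_2>0$. Since $-1<\delta\le0$, we have $q_1\ge q_2$. Define

$$\Gamma_n=\|x_n\|^2-\theta\|x_{n-1}\|^2-\delta\|x_{n-2}\|^2+\chi(1-\theta+\delta)d_n+q_1d_{n-1}.$$

From $\|x_{n-1}\|^2\le2\|x_n\|^2+2d_n$ and (a) we get $\Gamma_n\ge(1-2\theta)\|x_n\|^2$. The upper bound on $\Gamma_n$ is immediate. Expanding the squares gives

$$\|y_n\|^2\le(1+\theta)\|x_n\|^2-(\theta-\delta)\|x_{n-1}\|^2-\delta\|x_{n-2}\|^2+(\theta-\delta)\big((1+\theta)d_n-\delta d_{n-1}\big),$$

$$\|x_{n+1}-y_n\|^2\ge(1-\theta+\delta)d_{n+1}+\theta(\theta-1+\delta)d_n+\delta(1+\theta+\delta)d_{n-1}.$$

Therefore

$$\Gamma_{n+1}-\Gamma_n+q_2d_{n-1}\le\|x_{n+1}\|^2-\|y_n\|^2+\chi\|x_{n+1}-y_n\|^2=\rho(\|w_n\|^2-\|y_n\|^2).$$

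This proves (3.2) and (3.3).

In Algorithm 3.2 we have $w_n=\sum_i\omega_{i,n}(y_n-\tau_{i,n}g_i(y_n))$. Convexity, (2.1) and (1.2) give

$$\|w_n\|^2\le\|y_n\|^2-\sum_i\omega_{i,n}(2-\sigma_{i,n})\tau_{i,n}\|f_i(y_n)\|^2.$$

Thus (3.3) holds. In a normalized run it follows that $\tau_{i,n}\ge c\|f_i(y_n)\|^2$, and we sum (3.2). □

**Lemma 3.4.** *There are $q\in(0,1)$ and numbers $\kappa_j$, with $|\kappa_j|\le Cq^j$ and $\sum_{j\ge0}\kappa_j=1/\mu$, for which the following holds. If $x_{n+1}=y_n-v_n$ and $d=\|x_0-x_{-1}\|+\|x_{-1}-x_{-2}\|$, then*

$$\|x_n-z_n\|+\|y_n-z_n\|\le C\Big(dq^n+\sum_{k<n}q^{n-k}\|v_k\|\Big),\qquad \Delta y_n=-\sum_{j=0}^n\kappa_jv_{n-j}+O(dq^n).$$

*Proof.* The differences $D_n=x_n-x_{n-1}$ satisfy $D_{n+1}=\theta D_n+\delta D_{n-1}-v_n$. This recursion is exponentially stable, because $\theta+|\delta|<1$ by (a). Both $x_n-z_n$ and $y_n-z_n$ are fixed linear combinations of $D_n$ and $D_{n-1}$. Finally,

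$$\Delta y_n=(1+\theta)D_{n+1}+(\delta-\theta)D_n-\delta D_{n-1}.$$

So we may take for $\kappa_j$ the Taylor coefficients of $\big(1+\theta+(\delta-\theta)w-\delta w^2\big)/(1-\theta w-\delta w^2)$. □

We now prove the upper bounds. As in [7], we first locate a good iterate and then limit later growth.

**Lemma 3.5.** *Assume (c). Every normalized run satisfies, for $N\ge1$:*

1. *$\min_{0\le n\le N}\operatorname{res}(x_n)\le CN^{-1/4}$;*
2. *$\operatorname{res}(x_N)\le CN^{-1/4}$ for a split feasibility problem;*
3. *$\operatorname{res}(x_N)\le CN^{-1/8}$ if $t=1$.*

*Proof.* By (3.3) we may take $N$ large. Fix $p\in(0,1)$ with $q<p^4$, and put

$$r_n=\operatorname{res}(y_n),\qquad m_0=\max\{1,r_0\},\qquad m_{n+1}=\max\{pm_n,r_{n+1}\}.$$

Then $m_n\ge p^n$ and $r_{n-j}\le m_{n-j}\le p^{-j}m_n$. Since $m_{n+1}^4\le p^4m_n^4+r_{n+1}^4$, Lemma 3.3 gives $\sum m_n^4\le C$. By (c), there are constants $c_i>0$ such that

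$$\lambda_{i,n}=c_i\|f_i(y_n)\|^2+O(r_n^4), \tag{3.4}$$

and $\|v_n\|\le Cr_n^3$. Lemma 3.4 now yields

$$\|x_n-z_n\|+\|y_n-z_n\|+\|\Delta y_n\|+\|\Delta z_n\|\le Cm_n^3. \tag{3.5}$$

In particular, $\operatorname{res}(x_n)\le Cm_n$ and $|\Delta r_n|\le Cm_n^3$.

(1) Choose $n_0\le N$ with $m_{n_0}\le CN^{-1/4}$. This proves the claim, and we keep this $n_0$ below.

(2) Here $g_i$ is the gradient of $\frac12\|f_i\|^2$. Hence $F=\frac14\sum c_i\|f_i\|^4$ has gradient $\sum c_i\|f_i\|^2g_i$. By (3.1), (3.4), (3.5) and (2.2), we have $\nabla F=-\Delta z_n+O(m_n^5)$ on the segment $[z_n,z_{n+1}]$. Consequently

$$F(z_{n+1})-F(z_n)\le-\|\Delta z_n\|^2+Cm_n^5\|\Delta z_n\|\le Cm_n^{10}.$$

Suppose that $m_k\le M\le1$ for $n_0\le k\le n$. Summation gives $F(z_{n+1})\le C(m_{n_0}^4+M^6)$. By (3.5), there is a constant $C_1\ge1$ with

$$r_{n+1}\le C_1(m_{n_0}+M^{3/2}).$$

Take $M=2C_1m_{n_0}$. For large $N$ the right side is at most $M$. By induction, $m_n\le M$ for all $n\ge n_0$.

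(3) Drop the index $i$, and put

$$u_n=g(y_n),\qquad A_0=1,\qquad A_{n+1}=p^2A_n+\|\Delta u_n\|,\qquad \Phi_n=\|u_n\|^2+A_n^2.$$

Then $p^{2n}\le A_n\le Cm_n$ and $\|u_n-u_{n-j}\|\le p^{-2j}A_n$. We claim that, for a small constant $\bar r>0$,

$$m_n=r_n\le\bar r\quad\Longrightarrow\quad m_{n+1}=r_{n+1}\ \text{ and }\ \Phi_{n+1}\le\Phi_n. \tag{3.6}$$

The first conclusion follows from $r_{n+1}\ge r_n-Cr_n^3\ge pr_n$.

For the second, (3.4) and (3.5) give $|\lambda_{n-j}-\lambda_n|\le Cp^{-4j}m_n^4$. Hence

$$\bar\lambda_n:=\mu\sum_{j=0}^n\kappa_j\lambda_{n-j}=\lambda_n+O(m_n^4)\asymp m_n^2.$$

In Lemma 3.4, write $v_{n-j}=\mu\lambda_{n-j}u_n+\mu\lambda_{n-j}(u_{n-j}-u_n)$. Since $q^n\le m_n^2A_n$, we obtain

$$\Delta y_n=-\bar\lambda_nu_n+O(m_n^2A_n).$$

By (2.1) and (2.2), $\|\Delta u_n\|^2\le\langle\Delta u_n,\Delta y_n\rangle$. Therefore

$$\langle\Delta u_n,u_n\rangle\le-\|\Delta u_n\|^2/\bar\lambda_n+CA_n\|\Delta u_n\|,$$

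$$\Phi_{n+1}-\Phi_n\le(2-2/\bar\lambda_n)\|\Delta u_n\|^2+CA_n\|\Delta u_n\|-(1-p^4)A_n^2.$$

The last expression is nonpositive when $\bar r$ is small. This proves (3.6).

Let $n_1\ge n_0$ be the first index with $m_{n_1}=r_{n_1}$. Before that index $m_n\le m_{n_0}$, so we may assume that $n_1$ exists and $n_1\le N$. Then $m_{n_1}\le Cm_{n_0}$ and $\Phi_{n_1}\le Cm_{n_0}^2$. Whenever $\Phi_n\le\Phi_{n_1}$, inequality (2.1) gives

$$r_n^2\le\langle u_n,y_n\rangle\le C\Phi_n^{1/2}\le CN^{-1/4}\le\bar r^2.$$

Thus (3.6) applies successively to all $n\ge n_1$, and $m_N=r_N\le CN^{-1/8}$. □

**Lemma 3.6.** *Assume (c), and let $N\ge1$.*

1. *For every $t$, some normalized run on a split feasibility problem has $\min_{0\le n\le N}\operatorname{res}(x_n)\ge cN^{-1/4}$.*
2. *For $t=1$, some normalized run with a linear resolvent has $\operatorname{res}(x_N)\ge cN^{-1/8}$.*

*Proof.* (1) Take $\mathcal H_1=\mathcal H_2=\mathbb R$, $\mathcal T_ix=sx$, output sets $\{0\}$, and all starting points equal to $1$. While $|y_n|\le2$, we have $|v_n|\le Cs^4$. By (3.1) and Lemma 3.4, $|x_n-1|+|y_n-1|\le Cns^4$ during this time. With $s=cN^{-1/4}$ and $c$ small, this is at most $\frac12$ for $n\le N$. Hence $\operatorname{res}(x_n)\ge s/2$.

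(2) Let $\mathcal T:\ell^2(\{1,2,\dots\})\to\ell^2(\mathbb Z)$ be extension by zero. Take the resolvent $(I+S)/2$, where $(Su)(j)=u(j+1)$. Then

$$g(x)(j)=\tfrac12\big(x(j)-x(j+1)\big),\qquad \|f(x)\|^2=\|g(x)\|^2+\tfrac14x(1)^2.$$

Also $\|I-\tau g\|\le1$ for $0\le\tau\le2$. We shall send a wide bump towards the endpoint $j=1$.

Fix a smooth function $\phi$, supported in $[-1,1]$ and equal to a positive constant on $[-\frac12,\frac12]$. For large $\ell$, put

$$\phi_b(j)=\ell^{-1/2}\phi\big((j-b)/\ell\big),\qquad j\ge1.$$

Then $\|g(\phi_b)\|\le C/\ell$. Start with $x_{-2}=x_{-1}=x_0=\phi_{b_0}$, where $b_0=\xi\ell^2$ and $\xi>0$ is a small constant chosen below. By (3.3), we can scale $\phi$ so that the whole orbit lies in the unit ball.

Since $g$ is linear, the sequence $g(x_n)$ satisfies the recursion of Lemma 3.3 with $w_n=(I-\tau_ng)g(y_n)$. If $\tau_k\le2$ for $k<n$, then (3.3) gives $\|g(y_n)\|+\|g(z_n)\|\le C/\ell$. By (2.1), $\|f(y_n)\|^2\le C/\ell$, so $\tau_n\le C/\ell\le2$. These bounds therefore hold for all $n$. It follows that $\|v_n\|\le C\ell^{-2}$, and

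$$\|x_n-z_n\|+\|y_n-z_n\|\le C\ell^{-2}.$$

Put $b_n=b_0-\frac12\sum_{k<n}\lambda_k$ and $E_n=z_n-\phi_{b_n}$. Taylor's formula gives

$$\|\phi_{b-\lambda/2}-(I-\lambda g)\phi_b\|\le C\lambda\ell^{-2},\qquad 0\le\lambda\le1.$$

Together with (3.1), this yields $\|E_{n+1}\|\le\|E_n\|+C\lambda_n\ell^{-2}$. Thus $\|E_n\|\le C\xi$ as long as $b_n>-1$.

For small $\xi$, some $b_n$ is nonpositive. Otherwise $\sum\lambda_n<\infty$, so $z_n$ and $y_n$ converge in norm to a common zero of $f$, which must be $0$. This contradicts $\|z_n\|\ge\|\phi_{b_n}\|-C\xi\ge c$.

Let $n$ be the first index with $b_n\le0$. Then

$$\|f(\phi_{b_n})\|\ge\tfrac12\phi(0)\ell^{-1/2},\qquad \|f(E_n)\|^2\le\|g(E_n)\|\,\|E_n\|\le C\xi/\ell.$$

Fixing $\xi$ small gives $\operatorname{res}(x_n)\ge c\ell^{-1/2}$. Moreover, $\sum\lambda_k^2\le C$ by Lemma 3.3, so

$$4\xi^2\ell^4\le\Big(\sum_{k<n}\lambda_k\Big)^2\le Cn.$$

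Take $\ell$ to be a large constant multiple of $N^{1/4}$, so that $n\ge N$. By (c), discarding the first $n-N$ steps leaves a normalized run with the required property. □

We next construct the example with two output sets. Put

$$s_j=\exp(-e^{j/500}),\qquad \eta_j=s_j^{1/10},\qquad \psi_j(u)=\min\{1,[2+j^{-2}\log u]_+\},\qquad \psi_j(0)=0.$$

Thus $\psi_j(u)=0$ for $u\le e^{-2j^2}$, and $\psi_j(u)=1$ for $u\ge e^{-j^2}$. On $\mathbb C=\mathbb R^2$, with imaginary unit $\mathrm i$, define

$$G_j(\zeta)=s_j\big(j^{-2}-\mathrm i\,\psi_j(|\zeta|)\big)\zeta.$$

Let $J\ge2$ be so large that $16s_j^{1/3}\le j^{-2}$ for all $j\ge J$, and let $L>J$. Let $E(J,L)$ be the Euclidean space with coordinates $x(J-1),\dots,x(L+2)$ and unit vectors $e_j$. For $J\le j\le L+2$, call $\zeta_j(x)=x(j)+\mathrm i\,x(j-1)$ the *$j$th pair* of $x$. For $i=1,2$, define $g_i$ by

$$\zeta_j(g_i(x))=G_j(\zeta_j(x))\qquad\text{for } j\equiv i \pmod 2,$$

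and let any remaining coordinate of $g_i(x)$ be zero. For $J+2\le j\le L+2$, put

$$h_j(x)=s_j^{2/3}\Big[\min\Big\{x(j),\ \ x(j-1)-\eta_{j-1},\ \min_{J\le l\le j-2}\big(\eta_l-x(l)\big)\Big\}\Big]_+.$$

At each point, at most one $h_j$ is nonzero. Finally, set

$$H_i=\max_{j\equiv i\ (\mathrm{mod}\ 2)}h_j,\qquad f_i=(g_i,H_i):E(J,L)\to E(J,L)\oplus\mathbb R.$$

The field $-G_j$ turns $e_j$ towards $e_{j-1}$. During that turn, $h_j$ enlarges the step size of the output that performs it.

**Lemma 3.7.** *The maps $f_1,f_2$ satisfy (2.1).*

*Proof.* The map $G_j$ is continuous, and it is smooth off two circles. Since $0\le u\psi_j'(u)\le j^{-2}$, its derivative has norm at most $2s_j$, and the symmetric part of its derivative is at least $\frac12s_jj^{-2}I$. Put $w=x-x'$. Integration along segments gives

$$\langle g_i(x)-g_i(x'),w\rangle\ge Q:=\tfrac12\sum_{j\equiv i}s_jj^{-2}|\zeta_j(w)|^2,$$

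$$\|g_i(x)-g_i(x')\|^2\le4\sum_{j\equiv i}s_j^2|\zeta_j(w)|^2\le Q/2.$$

If $j\equiv i$, each coordinate $l\in[J,j]$ belongs to a pair of parity $i$ and index at most $j$. Therefore

$$|H_i(x)-H_i(x')|^2\le\max_{j\equiv i}\Big(s_j^{4/3}\max_{J\le l\le j}w(l)^2\Big)\le Q/2.$$

Also $f_i(0)=0$. □

Consider a sequence in $E(J,L)$ with

$$x_{-2}=x_{-1}=x_0=ae_L,\qquad x_{n+1}=y_n-v_n,\qquad v_n=\mu\sum_{i=1}^2\lambda_{i,n}g_i(y_n), \tag{3.7}$$

where for the moment the $\lambda_{i,n}\ge0$ are arbitrary. We say that it is *at level $j$* at time $n$ if:

- $z_n(j)\ge a/2$ and $|z_n(j\pm1)|\le\eta_{j-1}$;
- for every $k<n$, we have $\|v_k\|\le s_j^{1/4}$ and $v_k(l)=0$ for $l\le j-2$.

**Lemma 3.8.** *Given $a\in(0,1]$, $K\ge1$ and $J$, there is $j_0$ such that the following holds for all $L>j_0$. Suppose that (3.7) satisfies $\|y_n\|,\|z_n\|\le1$ for all $n$, and is at level $L$ at some time $n_0$ with $z_{n_0}(L)\ge3a/4$. Suppose also that, for $n\ge n_0$,*

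$$K^{-1}\varphi_{i,n}\le\lambda_{i,n}\le K(\varphi_{i,n}+s_{L+1}^2),\qquad \varphi_{i,n}=\frac{\|f_i(y_n)\|^2}{\|g_i(y_n)\|^2+\varepsilon_n},\qquad 0<\varepsilon_n\le K. \tag{3.8}$$

*Then $\operatorname{res}(x_n)\ge as_{j_0}/4$ for some $n\ge s_L^{-1/5}$.*

*Proof.* Suppose that the sequence is at level $j\in(j_0,L]$ at a time $n_1\ge n_0$, and put $P=z_{n_1}(j)$. We follow it until its leading coordinate has moved to $j-1$.

In this proof, constants may depend on $a$ and $K$, but not on $j$ or $L$. The symbol $o(\cdot)$ refers to $j\to\infty$, uniformly in $L$ and $n$, and $j_0\ge J+3$ is taken large. Write $s=s_j$, and note that

$$s_{j+1}=o(s),\qquad \Lambda:=s_{j-2}/s_{j+2}\le s^{-1/100}.$$

Let $A\in\{1,2\}$ have the parity of $j$, and let $B$ be the other index. Put $\alpha_n=s_j\lambda_{A,n}$ and $\beta_n=s_{j+1}\lambda_{B,n}$.

*Standing estimates.* Call a time $n\ge n_1$ *regular* if $\|v_k\|\le s^{1/4}$ and $v_k(l)=0$ for all $k<n$ and $l\le j-3$, and if

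$$|\zeta_j(z_n)|\ge a/4,\qquad |z_n(j-2)|\le\eta_{j-2}/2. \tag{3.9}$$

The time $n_1$ is regular. At a regular time, Lemma 3.4 gives $\|y_n-z_n\|\le Cs^{1/4}=o(\eta_j)$. The pair $\zeta_{j-2}(y_n)$ is real and lies where $\psi_{j-2}=0$. Hence $v_n(l)=0$ for $l\le j-3$.

Also $h_l(y_n)=0$ for $l\le j-1$, and one of $|y_n(j)|$, $|y_n(j-1)|$ is at least $a/8$. For both outputs we obtain

$$H_i(y_n)\le s^{2/3},\qquad as_{j+1}/8\le\|g_i(y_n)\|\le2s_{j-2}.$$

Thus $\varphi_{i,n}\ge cs_{j+1}^2\ge cs_{L+1}^2$, and (3.8) gives

$$\lambda_{i,n}\asymp\varphi_{i,n}\ge cs_{j+1}^2,\qquad s_{j-2}\lambda_{i,n}\le C\Lambda^3s^{1/3}=o(s^{1/4}). \tag{3.10}$$

In particular $\|v_n\|\le s^{1/4}$. Regularity therefore persists as long as (3.9) holds.

*The start of the turn.* Put $\eta=\eta_{j-1}$ and

$$X_n=P\sum_{k=n_1}^{n-1}\alpha_k,\qquad Y_n=P\sum_{k=n_1}^{n-1}\beta_k.$$

Consider the times from $n_1$ onwards during which

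$$|z_n(j\pm1)|\le12\eta,\qquad |z_n(j)-P|\le40\eta/a. \tag{3.11}$$

At $y_n$ the cutoff $\psi_{j-1}$ vanishes. So coordinate $j-2$ remains zero, and these times are regular. The cutoffs $\psi_j$ and $\psi_{j+1}$ equal one. Since $\Lambda\eta=o(1)$ and $s_{j+2}=o(s)$, the definition of $g_i$ gives

$$\begin{aligned}
\Delta z_n(j-1)&=P\alpha_n+o(1)(\alpha_n+\beta_n),\\
\Delta z_n(j+1)&=-P\beta_n+o(1)(\alpha_n+\beta_n),\\
|\Delta z_n(j)|&\le2(\alpha_n+\beta_n).
\end{aligned}$$

By induction, as long as $X_n+Y_n\le10\eta$, the bounds (3.11) hold and

$$z_n(j-1)=z_{n_1}(j-1)+X_n+o(\eta),\qquad z_n(j+1)=z_{n_1}(j+1)-Y_n+o(\eta).$$

Once $Y_n\ge2\eta$, we have $y_n(j+1)<0$, so $h_{j+1}(y_n)=0$. The functions $h_l$ with $l\ge j+2$ vanish at $y_n$ because $y_n(j)>\eta_j$. Hence $H_B(y_n)=0$. Moreover,

$$\|g_B(y_n)\|\le2s_{j+1}+13\eta s_{j-1}\le3s_{j+1}\le\|g_A(y_n)\|.$$

Thus $\varphi_{B,n}\le\varphi_{A,n}$, and $\beta_n=o(\alpha_n)$. Single increments of $X_n$ and $Y_n$ are $o(\eta)$, so $Y_n\le3\eta$ throughout this period.

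By the lower bound in (3.10), there is a first time $n_2$ with $X_{n_2}+Y_{n_2}\ge9\eta$. Then $X_{n_2}\ge6\eta$, and

$$4\eta\le z_{n_2}(j-1)\le12\eta,\qquad z_{n_2}(j)=P+O(\eta),\qquad z_{n_2}(j-2)=0.$$

*The rest of the turn.* Consider the times from $n_2$ onwards that are regular and satisfy $z_n(j)>\eta_j$ and $z_n(j-1)\ge2\eta$. At such a time $h_j(y_n)\ge s^{2/3}\eta_j/3$, and hence $H_B(y_n)=0$. Therefore

$$\varphi_{B,n}\le\frac{4s_{j-2}^2}{4s_{j-2}^2+\varepsilon_n},\qquad \varphi_{A,n}\ge\frac{s^{4/3}\eta_j^2/9}{4s_{j-2}^2+\varepsilon_n}.$$

Whatever the value of $\varepsilon_n$, it follows that

$$\lambda_{B,n}\|g_B(y_n)\|\le C\Lambda^3s^{7/15}\alpha_n\le s^{1/4}\alpha_n.$$

Using (3.10) and $\|y_n-z_n\|\le Cs^{1/4}$, we obtain

$$\Delta\log\zeta_j(z_n)=\alpha_n\big(\mathrm i-j^{-2}+O(s^{1/4})\big),\qquad |z_{n+1}(j-2)|\le|z_n(j-2)|+C\Lambda s^{1/4}\alpha_n.$$

For the second estimate, note that output $A$ only damps coordinate $j-2$, with a coefficient in $[0,1]$.

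The argument of $\zeta_j(z_n)$ starts in $(0,\pi/2)$ and increases by $(1+o(1))\alpha_n$ at each step. Hence the sum of the $\alpha_n$ over this period is at most $2$. Throughout the period, including its last step, the modulus is at least $e^{-3j^{-2}}$ times its value at $n_2$. Also $|z_n(j-2)|\le C\Lambda s^{1/4}=o(\eta_j)$.

Consequently (3.9) and the inequality $z_n(j-1)\ge2\eta$ persist. By (3.10) the period is finite, so it ends at a time $n_3$ with

$$0<z_{n_3}(j)\le\eta_j,\qquad |z_{n_3}(j-2)|\le\eta_j,\qquad z_{n_3}(j-1)\ge P-4j^{-2}.$$

*Conclusion.* Take $j_0$ so large that $4\sum_{j>j_0}j^{-2}\le a/4$. The leading coordinate then stays at least $a/2$, and the sequence visits the levels $L,L-1,\dots,j_0$ in turn. At level $j_0$ we have $x_n(j_0)\ge a/4$, so $\operatorname{res}(x_n)\ge as_{j_0}/4$.

The first turn alone changes $z_n(L)$ by at least $a/2$, in steps of length at most $s_L^{1/4}/\mu$. It therefore takes at least $s_L^{-1/5}$ steps. □

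**Theorem 3.9.** *Let $t\ge2$, and fix parameters of Algorithm 3.2 satisfying Assumptions 3.1(a) and (b).*

1. *There are $c,C>0$ such that, for every $N\ge3$, some normalized run in spaces of dimension at most $C\log\log N$ has $\operatorname{res}(x_0)\le1/N$ and $\operatorname{res}(x_n)\ge c$ for some $n\ge N$. All iterates of this run lie in the unit ball.*
2. *Assume also (c). For every positive sequence $\nu_n\to0$, some normalized run in separable Hilbert spaces has*
$$\limsup_{n\to\infty}\operatorname{res}(x_n)/\nu_n=\infty.$$

*Proof.* Take $\mathcal B_i=0$ for $i>2$.

(1) By Lemmas 2.3 and 3.7, the maps $f_1,f_2$ define a problem (1.1). Start at $ae_L$, where $a$ is so small that (3.3) keeps $x_n,y_n,z_n$ in the unit ball. The run is at level $L$ at time $0$. By (b), it satisfies (3.8) with $\varepsilon_n=\varepsilon_{1,n}$ and with $K$ independent of $L$.

Take the least $L>j_0$ with $s_L^{-1/5}\ge N$. Then $L=O(\log\log N)$ and $\operatorname{res}(x_0)\le2s_L\le1/N$. Lemma 3.8 gives the conclusion.

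(2) We take the Hilbert direct sum of the examples on blocks $E(J_m,L_m)$, $m\ge1$, whose indices are chosen inductively below. The sum satisfies (2.1), so Lemma 2.3 applies.

In block $m$, let all three starting points equal $a2^{-m}e_{L_m}$. By (3.3) and (c), we can fix $a$ so small that $\|y_n\|,\|z_n\|\le1$ and $\tau_{i,n}\le1$, whatever the indices are. The blocks interact only through the step sizes, which satisfy

$$\lambda_{i,n}\asymp\tau_{i,n}\asymp\|f_i(y_n)\|^2. \tag{3.12}$$

*Earlier blocks.* Let $u_n$ be the component of $y_n$ in the blocks preceding block $m$. On this finite-dimensional space, $\operatorname{res}(u)\ge c_m\|u\|$. Here and below, $c_m$ and $C_m$ depend only on those earlier blocks and the parameters. By (2.1), (3.12) and $\tau_{i,n}\le1$,

$$\Big\|u_n-\sum_i\omega_i\tau_{i,n}g_i(u_n)\Big\|^2\le\|u_n\|^2-\sum_i\omega_i\tau_{i,n}\|f_i(u_n)\|^2\le\|u_n\|^2-c_m\|u_n\|^4.$$

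Apply (3.2) to this component. We get

$$\Gamma_n-\Gamma_{n+2}\ge c_m(d_{n-1}+d_n+\|u_n\|^4)\ge c_m\Gamma_n^2.$$

Hence $\|u_n\|^2\le C_m/(n+1)$.

*Later blocks.* On $E(J,L)$ we have $\|f_i(x)\|\le3s_J^{2/3}\|x\|$. We always choose $J_{m+1}>L_m$ with $3s_{J_{m+1}}^{2/3}\le s_{L_m+1}$. The blocks after block $m$ then contribute at most $s_{L_m+1}^2$ to $\|f_i(y_n)\|^2$.

*Block $m$.* Write $L=L_m$ and $s=s_L$, and from now on let vectors denote their components in this block. Put $n_0=\lceil C_ms_{L+1}^{-2}\rceil$. For $n\ge n_0$, the preceding estimates and (3.12) give (3.8), with $\varepsilon_n=1$ and with $K$ independent of $L$.

It remains to check that the block has hardly moved by time $n_0$. As long as $\|y_k-x_0\|\le s^{1/3}$, its coordinates of index at most $L-2$ stay zero and $\|f_i(y_k)\|\le3s_{L-1}$. Thus

$$\lambda_{i,k}\le C_m\big(s_{L-1}^2+(k+1)^{-1}\big).$$

The sum of $\|v_k\|$ over these times $k<n_0$ is therefore at most

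$$C_ms_{L-1}\big(s_{L-1}^2/s_{L+1}^2+\log n_0\big)\le s^{1/2}$$

for large $L$. By (3.1), Lemma 3.4 and induction, $y_k$ and $z_k$ remain within $Cs^{1/2}$ of $x_0$ for all $k\le n_0$. So the block is at level $L$ at time $n_0$, and Lemma 3.8 applies with $a2^{-m}$ in place of $a$.

We obtain a time $n\ge s_L^{-1/5}$ at which the residual is at least a number $b_m>0$ that does not depend on $L$. Choose $L_m$ so large that $s_{L_m}^{-1/5}\ge m$ and $\nu_n\le b_m/m$ for all $n\ge s_{L_m}^{-1/5}$. The residual of the full run is at least that of any block, so it is at least $m\nu_n$ for some $n\ge m$. This holds for every $m$. □

Let $\operatorname{Best}_t(N)$ and $\operatorname{Last}_t(N)$ be the suprema of $\min_{0\le n\le N}\operatorname{res}(x_n)$ and $\operatorname{res}(x_N)$, respectively, over all normalized runs with $t$ output sets in all real Hilbert spaces. A superscript $\mathrm F$ restricts the supremum to split feasibility problems.

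**Theorem 3.10.** *Fix $t\ge1$ and parameters of Algorithm 3.2 satisfying Assumptions 3.1(a)–(c). For $N\ge1$,*

$$\operatorname{Best}_t(N)\asymp\operatorname{Best}^{\mathrm F}_t(N)\asymp\operatorname{Last}^{\mathrm F}_t(N)\asymp N^{-1/4},\qquad \operatorname{Last}_t(N)\asymp\begin{cases}N^{-1/8},&t=1,\\ 1,&t\ge2.\end{cases}$$

*Proof.* Lemmas 3.5 and 3.6 give every statement except the last case. In that case the upper bound follows from (3.3). For the lower bound, Theorem 3.9(1) gives a run in the unit ball with $\operatorname{res}(x_n)\ge c$ for some $n\ge N$. By (c), we may discard its first $n-N$ steps. □

## 4. Numerical examples

We evaluate the bound of Lemma 3.6(1) for the parameters that performed best in the experiment of [12]:

$$t=3,\qquad \rho=\tfrac12,\qquad \theta=\tfrac14,\qquad \delta=-\tfrac1{1000},\qquad \omega_i=\tfrac13,\qquad \sigma_i=\varepsilon_i=\tfrac23.$$

The two main inequalities in Assumptions 3.1(a) read $0.3745>0.25$ and $-0.123<0$.

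Consider the scalar problem of that lemma with $s\le0.02$. While $|y_n|\le2$, we have $|v_n|\le4s^4$, and so $|x_{n+1}-x_n|\le4s^4/0.749<5.35s^4$. By induction, $|x_n-1|<\frac12$ and $|y_n|\le2$ for all $n\le1/(11s^4)$. The residual exceeds $s/2$ throughout this period. The entries of Table 1 follow from this estimate; they are not simulation results.

**Table 1.** Lower bounds on the number of iterations.

| $s$ | Target residual | Iterations needed |
|---|---|---|
| $2\cdot10^{-2}$ | $10^{-2}$ | more than $5\cdot10^{5}$ |
| $2\cdot10^{-3}$ | $10^{-3}$ | more than $5\cdot10^{9}$ |
| $2\cdot10^{-4}$ | $10^{-4}$ | more than $5\cdot10^{13}$ |

## 5. Discussion

The choice $\theta=\delta=0$ satisfies Assumptions 3.1(a). Hence no admissible fixed choice of two-step inertia changes any order in Theorem 3.10. Since $U_j=I$ is allowed in [12], our lower bounds also apply to the full algorithm of that paper. We do not claim the upper bounds for general $U_j$.

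The last-iterate rate is lost because each output has its own step size. Suppose that all $\tau_{i,n}$ are replaced by the common step

$$\tau_n=\sigma\,\frac{\sum_i\omega_i\|f_i(y_n)\|^2}{\big\|\sum_i\omega_ig_i(y_n)\big\|^2+\varepsilon},\qquad 0<\sigma<2,\quad \varepsilon>0.$$

The result is Algorithm 3.2 with one output in $\mathcal H_2^t$, equipped with the inner product $\sum_i\omega_i\langle u_i,u_i'\rangle$. Lemma 3.5(3) then gives $\operatorname{res}(x_N)=O(N^{-1/8})$ for every $t$.

The constant $c$ in Theorem 3.9 is very small, and we have not tried to optimize it. The dimension in that theorem grows with $N$, so the last-iterate rate for $t\ge2$ in a fixed dimension is not settled here.

### Use of AI tools declaration

This article was written by an AI system.

### References

1. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Cham: Springer, 2017.
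2. H. Brézis, P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.*, **29** (1978), 329–345.
3. C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, *J. Nonlinear Convex Anal.*, **13** (2012), 759–775.
4. Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng, Fast last-iterate convergence of learning in games requires forgetful algorithms, *Advances in Neural Information Processing Systems*, 2024.
5. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algor.*, **8** (1994), 221–239.
6. A. Genel, J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.*, **22** (1975), 81–86.
7. N. Golowich, S. Pattathil, C. Daskalakis, Tight last-iterate convergence rates for no-regret learning in multi-player games, *Advances in Neural Information Processing Systems*, 2020. arXiv:2010.13724.
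8. G. Gu, J. Yang, Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems, 2019. arXiv:1904.05495.
9. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35–61.
10. O. S. Iyiola, Y. Shehu, Convergence results of two-step inertial proximal point algorithm, 2022. arXiv:2207.09668.
11. G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, **28** (2012), 085004.
12. C. C. Okeke, A. Adamu, R. Promkam, P. Sunthrayuth, Two-step inertial method for solving split common null point problem with multiple output sets in Hilbert spaces, *AIMS Mathematics*, **8** (2023), 20201–20222.
13. C. Poon, J. Liang, Geometry of first-order methods and adaptive acceleration, 2020. arXiv:2003.03910.
14. S. Reich, T. M. Tuyen, Two new self-adaptive algorithms for solving the split common null point problem with multiple output sets in Hilbert spaces, *J. Fixed Point Theory Appl.*, **23** (2021), 16.
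15. T. Tao, Finite time blowup for an averaged three-dimensional Navier–Stokes equation, *J. Amer. Math. Soc.*, **29** (2016), 601–674.
16. M. Zamani, F. Glineur, Exact convergence rate of the subgradient method by using Polyak step size, 2024. arXiv:2407.15195.
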